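# Argument Revision in DeLP with Fullness: Representation and Tight Bounds on Warrant Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the revision of a defeasible logic program by an argument, where defeasible rules are deleted so that the argument becomes warranted. Moguillansky et al. proposed such an operator and stated that it satisfies inclusion, success and core-retainment. We show that it can violate success, and we replace it. We consider finite ground programs whose comparison criterion is unaffected by deletions. For every $j\ge1$ we construct exactly the operators that satisfy inclusion, success, vacuity and *$j$-fullness*: no nonempty group of at most $j$ deleted rules can be put back. Already for $j=1$ this implies relevance, and hence core-retainment. For fixed $j$, one such operator runs in time polynomial in the program and the dialectical tree. It makes $O((\rho+1)n^j)$ warrant tests, where $n$ counts the removable rules and $\rho\le n/2$ measures reinstatement. For $\rho\ge1$ this is optimal, even with randomization, among procedures that access the criterion only through such tests. When the criterion is part of the input, every operator satisfying the three original postulates, read with the strict rules fixed, is at least as hard to compute as ours under polynomial-time Turing reductions.

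## 1. Introduction and Background

Defeasible Logic Programming (DeLP) reasons from contradictory rules by confronting the arguments that they generate (García and Simari 2004). An argument is *warranted* when it survives the exchange of defeaters recorded in its dialectical tree.

Belief revision describes rational change by postulates (Alchourrón et al. 1985; Hansson 1999). Argument Theory Change (ATC) brings this method to argumentation. Moguillansky, Rotstein, Falappa, García and Simari (2013), cited below as MRFGS, apply it to DeLP. Their operator adds an argument $\mathcal A$ and then deletes rules from arguments that oppose it. Their main result, Theorem 12, asserts inclusion, success and core-retainment. Their algorithm enumerates the subsets of a set of argumentation lines, so it can take time exponential in the size of the tree. They leave aside both a representation theorem and a complexity analysis.

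That theorem has a counterexample (Example 1). We prove a stronger statement for a new operator and determine its cost. Throughout, programs are finite and ground, the comparison criterion is unaffected by deletions, and strict rules are kept, also in the witnesses required by the postulates. Let $n$ be the number of removable rules. Let $\rho$ be the largest number of times that $\mathcal A$ can lose and regain warrant as these rules are added. Our results are the following.

1. **Stronger postulates and a converse.** Our operators of radius $j$ are exactly those satisfying inclusion, success, vacuity and $j$-fullness (Theorem 2).
2. **An efficient algorithm.** For fixed $j$, one of them makes $O((\rho+1)n^j)$ warrant tests and takes polynomial time given the program and the tree (Theorem 3).
3. **A matching lower bound.** For fixed $j$ and $\rho\ge1$, randomized procedures that access the criterion only through these tests need $\Omega(\rho n^j)$ of them. For $j=1$, success and relevance already force this bound (Theorem 4).
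4. **Optimality up to reductions.** If the criterion is part of the input, every operator satisfying inclusion, success and core-retainment decides warrant (Theorem 5). Ours is computable in polynomial time from warrant.

We also characterize the families of subprograms that can warrant an argument (Theorem 1), and show that global minimality is NP-hard even when the tree is given (Proposition 3).

Section 2 motivates the problem and Section 3 fixes the definitions. Section 4 examines how deletions affect a tree. Section 5 presents the operators and Section 6 their cost. Sections 7 and 8 discuss related work and conclude.

## 2. Motivation

Suppose that a proposed regulation meets three objections. Two of them stand, and each can be removed by repealing one provision. The third is answered by either of those same provisions. Examined separately, each repeal is harmless. Together they revive the third objection.

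The opposite effect also occurs. A provision that cannot be restored now may become harmless once another has been restored. Core-retainment permits its loss anyway, since it asks only that the provision be harmful in *some* subprogram. We would like every deletion to be justified in the program actually returned, and we would like to know how much work this requires.

## 3. Overviews

### 3.1 Defeasible Logic Programming Overview

A program $\mathcal P=(\Pi,\Delta)$ consists of a finite non-contradictory set $\Pi$ of ground facts and strict rules, and a finite set $\Delta$ of ground defeasible rules. A set of rules is *contradictory* if it derives both $\ell$ and ${\sim}\ell$ for some atom $\ell$. A defeasible rule with empty body is a *presumption*, and we identify it with its head.

An *argument* $\langle\mathcal B,\beta\rangle$ consists of a literal $\beta$ and a minimal set $\mathcal B\subseteq\Delta$ such that $\Pi\cup\mathcal B$ derives $\beta$ and is not contradictory. Its *sub-arguments* are the arguments whose rules lie in $\mathcal B$. Literals $\beta,\gamma$ *disagree* if $\Pi\cup\{\beta,\gamma\}$ is contradictory.

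The *comparison criterion* is a strict partial order $\succ$ on arguments. We assume that it does not depend on which other defeasible rules are present. An argument $\mathcal B$ *defeats* $\mathcal C$ if its conclusion disagrees with that of a sub-argument $\mathcal C'$ of $\mathcal C$ with $\mathcal C'\not\succ\mathcal B$. The defeat is *proper* if $\mathcal B\succ\mathcal C'$ for some such $\mathcal C'$, and *blocking* otherwise. In either case $\Pi\cup\mathcal B\cup\mathcal C$ is contradictory.

A *line* is a sequence of arguments, each defeating its predecessor. Arguments in odd positions are *pro* and the others are *con*. A line is *acceptable* if:

- (i) the pro arguments are jointly non-contradictory with $\Pi$, and so are the con arguments;
- (ii) no set of rules occurs twice;
- (iii) no two consecutive defeats are blocking.

García and Simari (2004) strengthen (ii) by forbidding an argument contained in an earlier one. Our proofs apply to both versions.

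The nodes of the *dialectical tree* of $\mathcal A$ are the acceptable lines starting at $\mathcal A$, each labelled by its last argument. A node is marked $U$ if all its children are marked $D$, and is marked $D$ otherwise. The argument $\mathcal A$ is *warranted* if the root is marked $U$. Following MRFGS, a root-to-leaf line is *attacking* if its marks read $D,U,\dots,D,U$.

### 3.2 Belief Revision Overview

An *instance* consists of a program $(\Pi,\Delta)$, a criterion, and an argument $\mathcal A$ of $(\Pi,\Delta\cup\mathcal A)$. Its *removable rules* are $V=\Delta\setminus\mathcal A$, and $n=|V|$. For $S\subseteq V$, let $\mathcal T(S)$ be the tree of $\mathcal A$ in $(\Pi,\mathcal A\cup S)$. Call $S$ *successful* if $\mathcal A$ is warranted there.

A revision operator returns a program with strict part $\Pi$ whose defeasible rules include $\mathcal A$. We consider these postulates.

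- **(inclusion)** The result is $(\Pi,\mathcal A\cup R)$ for some $R\subseteq V$.
- **(success)** $R$ is successful.
- **(vacuity)** If $V$ is successful, then $R=V$.
- **(core-retainment)** For each $\varphi\in V\setminus R$ there is a successful $S\subseteq V$ such that $S\cup\{\varphi\}$ is unsuccessful.
- **(relevance)** The same holds with $R\subseteq S$.
- **($j$-fullness)** $R\cup X$ is unsuccessful whenever $X\subseteq V\setminus R$ and $1\le|X|\le j$.

Relevance and $1$-fullness adapt Hansson's (1999) relevance and fullness. Given success, $j$-fullness implies relevance, by taking $S=R$. Relevance in turn implies core-retainment. A successful set is $n$-full exactly when it is *maximal*, that is, when it has no successful proper superset.

The wording of core-retainment in MRFGS also lets the witness omit strict rules. Our version implies theirs, and our lower bounds refer to our version.

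## 4. About Deletions and Marking

**Lemma 1.** *The tree $\mathcal T(S)$ is obtained from $\mathcal T(V)$ by removing every node whose argument is not contained in $\mathcal A\cup S$, together with its descendants. Every con argument contains a rule of $V$. In particular, $\emptyset$ is successful.*

*Proof.* Being an argument, defeat and acceptability depend only on $\Pi$, the criterion and the sets of rules involved. This gives the first claim. If a con argument $\mathcal B\subseteq\mathcal A$ had parent $\mathcal C$, then $\Pi\cup\mathcal A\cup\mathcal C$ would be contradictory, against (i). So $\mathcal T(\emptyset)$ is a single node. □

**Lemma 2.** *Let $S\subseteq S'\subseteq V$.*

1. *If no rule of $S'\setminus S$ occurs in a pro argument of $\mathcal T(V)$ and $S'$ is successful, then $S$ is successful.*
2. *If no rule of $S'\setminus S$ occurs in a con argument of $\mathcal T(V)$ and $S$ is successful, then $S'$ is successful.*

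*Proof.* For 1, we show by induction from the leaves of $\mathcal T(S)$ that a pro node marked $U$ in $\mathcal T(S')$ is marked $U$ in $\mathcal T(S)$, and a con node marked $D$ in $\mathcal T(S')$ is marked $D$ in $\mathcal T(S)$. In the first case, all surviving children remain $D$. In the second case, the node has a pro child marked $U$. That child survives by hypothesis and remains $U$.

For 2, exchange pro and con in this induction. A root marked $D$ in $\mathcal T(S')$ is then marked $D$ in $\mathcal T(S)$. □

We next build programs with prescribed successful sets. Condition (i) is an obstacle here, because no pro argument can contain all the removable rules of a defeater of the root.

**Definition 1 (Guarded Clauses).** A *clause* over a finite set $V$ is a pair $c=(I_c,H_c)$ of disjoint subsets of $V$ with $I_c\ne\emptyset$. A set $S$ *satisfies* $c$ if $I_c\not\subseteq S$ or $H_c\cap S\neq\emptyset$. A set $K$ of clauses is *guarded* if, whenever $I_c=\{x\}$ for some $c\in K$, the element $x$ belongs to no $H_{c'}$ with $c'\in K$.

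**Lemma 3.** *For every guarded $K$ there are a program and an argument $\mathcal A$, of size polynomial in $|V|+|K|$ and with removable rules $V$, that have the following property. For each $K'\subseteq K$ there is a criterion under which the successful sets are exactly those satisfying $K'$. The root of $\mathcal T(V)$ has a child $\mathcal B_c$ for each $c\in K'$, and the children of $\mathcal B_c$ are leaves $\mathcal C_x$ for $x\in H_c$. Moreover, $\mathcal B_c\cap V=I_c$ and $\mathcal C_x\cap V=\{x\}$.*

*Proof.* Let $\Delta=V$, regarded as a set of presumptions. The argument $\mathcal A$ consists of fresh presumptions $p$ and $s_c$ for $c\in K$, and one defeasible rule deriving $a$ from all of them. The set $\Pi$ consists of a fact $f$ and, for $c\in K$ and $x\in H_c$, the rules
$$b_c\leftarrow s_c,I_c\qquad d_x\leftarrow p,x\qquad {\sim}f\leftarrow a,b_c\qquad {\sim}f\leftarrow b_c,d_x .$$
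Apart from single presumptions and $\langle\emptyset,f\rangle$, the arguments are $\mathcal A$ for $a$, the sets $\mathcal B_c=\{s_c\}\cup I_c$ for $b_c$, and the sets $\mathcal C_x=\{p,x\}$ for $d_x$. None of these contains another.

Two conclusions disagree only if they form the body of a rule for ${\sim}f$. Indeed, a rule for $b_c$ or $d_x$ fires from two conclusions only if both are presumptions. In that case $a$ is not strictly derivable, and deriving both a $b_c$ and a $d_x$ would take at least three presumptions.

Give rank 3 to each $\mathcal C_x$, rank 2 to $\mathcal B_c$ for $c\in K'$, rank 1 to $\mathcal A$, and rank 0 to all other arguments. Prefer higher ranks. The defeaters of $\mathcal A$ are then the $\mathcal B_c$ with $c\in K'$. The defeaters of such a $\mathcal B_c$ are the $\mathcal C_x$ with $x\in H_c$, and these have no defeaters. All these defeats are proper.

Since $K$ is guarded, $\Pi\cup\mathcal A\cup\mathcal C_x$ derives no $b_c$. Hence all the resulting lines are acceptable. By Lemma 1, the root of $\mathcal T(S)$ has an undefeated child exactly when $S$ violates a clause of $K'$. □

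**Theorem 1.** *Up to renaming the elements of $V$, a family $\mathcal F\subseteq2^V$ is the family of successful sets of some instance iff*

1. *$\emptyset\in\mathcal F$, and*
2. *$S\setminus\{x\}\in\mathcal F$ whenever $S\in\mathcal F$ and $\{x\}\notin\mathcal F$.*

*Proof.* ⇒) Condition 1 is part of Lemma 1. If $\{x\}$ is unsuccessful, then $\mathcal A\cup\{x\}$ contains a defeater of $\mathcal A$ and is contradictory with $\Pi$. By (i), no pro argument contains $x$. Lemma 2 gives condition 2.

⇐) Put $G=\{x:\{x\}\notin\mathcal F\}$. For every $S\notin\mathcal F$ take the clause $(S,\,V\setminus(S\cup G))$. These clauses are guarded, and each $S\notin\mathcal F$ violates its own clause. If $S'$ violates the clause of $S$, then $S\subseteq S'\subseteq S\cup G$. Repeated use of condition 2 then shows $S'\notin\mathcal F$. Apply Lemma 3 with $K'=K$. □

## 5. Argument Theory Change

### 5.1 The Joint Effect of Incisions

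The operator of MRFGS selects a con argument in each line, and chooses one rule of it, the *incision*. It requires *preservation*: no incision touches the root, and if an incision touches an argument in a line, the selection of that line is at or above that argument.

Its *alteration set* starts from attacking lines. A further line is added when the incision of a single line already in the set would turn a proper initial segment of the further line into an attacking line of the resulting tree. The operator deletes the incisions of some subset of the alteration set.

**Example 1.** Apply Lemma 3 with $V=\{x_1,x_2,y,z\}$ and with $K'=K$ consisting of
$$c_1=(\{x_1,y\},\emptyset),\qquad c_2=(\{x_2,y\},\emptyset),\qquad c_3=(\{z\},\{x_1,x_2\}).$$
Write $\mathcal B_i$ for $\mathcal B_{c_i}$. The lines are
$$[\mathcal A,\mathcal B_1],\quad[\mathcal A,\mathcal B_2],\quad[\mathcal A,\mathcal B_3,\mathcal C_{x_1}],\quad[\mathcal A,\mathcal B_3,\mathcal C_{x_2}],$$
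and only the first two are attacking. Each line has one con argument, so the selections are forced. Let the order used to choose incisions put singletons first, beginning with $\{x_1\},\{x_2\},\{z\}$. The incisions of $\mathcal B_1,\mathcal B_2,\mathcal B_3$ are then $x_1,x_2,z$, and preservation holds.

After deleting $x_1$ alone or $x_2$ alone, $\mathcal B_3$ still has an undefeated child and is marked $D$. Thus neither $[\mathcal A]$ nor $[\mathcal A,\mathcal B_3]$ becomes attacking, and the alteration set consists of the first two lines. The operator therefore deletes a subset of $\{x_1,x_2\}$.

Keeping $x_i$ violates $c_i$, and deleting both violates $c_3$. Hence success fails.

### 5.2 Argument Change Operators

Our operators re-examine the tree after cutting, and then give back what they can.

**Definition 2 (Cut-and-Restore Revision).** A *run of radius $j$* starts with $R=V$ and has two phases.

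- *Cutting.* While $R$ is unsuccessful, remove from $R$ a nonempty set of rules, each occurring in a con argument of $\mathcal T(R)$.
- *Restoring.* A *pass* visits every nonempty $X\subseteq V$ with $|X|\le j$. If $X\cap R=\emptyset$ and $R\cup X$ is successful, it replaces $R$ by $R\cup X$. Repeat until a pass changes nothing.

The output is $(\Pi,\mathcal A\cup R)$. An operator is a *cut-and-restore revision of radius $j$* if its result on every instance is the output of such a run.

Any criteria for selections and incisions may guide the first phase, provided that they spare the rules of $\mathcal A$.

**Example 2.** In Example 1, cut all four rules and restore with $j=1$ in the order $z,x_1,x_2,y$. The first pass yields $\{x_1,x_2\}$. This set satisfies core-retainment, but it violates relevance because $z$ has become harmless. The second pass restores $z$.

**Theorem 2.** *Let $j\geq1$. Runs of radius $j$ exist on every instance and always terminate. An operator is a cut-and-restore revision of radius $j$ iff it satisfies inclusion, success, vacuity and $j$-fullness. Every such operator satisfies relevance and core-retainment.*

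*Proof.* If $R$ is unsuccessful, the root of $\mathcal T(R)$ has a child, which contains a rule of $R$ by Lemma 1. So a cut is available. Each cut shrinks $R$, and each pass but the last enlarges it. Hence the run terminates.

⇒) Inclusion and vacuity are immediate. Cutting ends at a successful set, and restoring preserves success. The last pass verifies $j$-fullness. Relevance and core-retainment follow as in Section 3.2.

⇐) Let $R$ be the set kept by the operator. If $V$ is successful, then $R=V$ by vacuity, as in every run. Otherwise $R\neq V$. For each $\varphi\in V\setminus R$, the set $R$ is successful and $R\cup\{\varphi\}$ is not. By Lemma 2, $\varphi$ occurs in a con argument of $\mathcal T(V)$. Thus $V\setminus R$ is a legal first cut. Cutting then stops by success, and restoring changes nothing by $j$-fullness. □

Attacking lines suffice to reach every maximal result, provided that they are recomputed after each cut.

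**Proposition 1.** *Every maximal successful set $R$ is the result of a run in which each cut removes one rule from a con argument on an attacking line of the current tree.*

*Proof.* Let $S\supsetneq R$ be the current set. It is unsuccessful by maximality. Call a node of $\mathcal T(S)$ *alternating* if the marks from the root to it read $D,U,D,\dots$. A node marked $D$ has a child marked $U$, and all children of a node marked $U$ are marked $D$. So every alternating node lies on an attacking line.

Suppose that no alternating con node contains a rule of $S\setminus R$. By induction from the leaves, the alternating nodes that survive in $\mathcal T(R)$ keep their marks. A pro node keeps an undefeated child, and all surviving children of a con node stay defeated. The root is then marked $D$ in $\mathcal T(R)$, a contradiction.

So a rule of $S\setminus R$ can be cut as required. Repeating this reaches $R$, where restoring changes nothing. □

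## 6. Towards an Optimal Implementation

A *warrant test* asks whether a given $S\subseteq V$ is successful. The number of tests needed is governed by the following parameter.

**Definition 3 (Reinstatement Number).** The *reinstatement number* $\rho$ of an instance is the largest $r\geq0$ for which there is a chain
$$F_1\subsetneq S_1\subsetneq F_2\subsetneq\dots\subsetneq F_r\subsetneq S_r\subseteq V$$
with every $F_i$ unsuccessful and every $S_i$ successful.

Since $F_1\ne\emptyset$, we have $\rho\le n/2$. By Lemma 2, $\rho$ is also at most the number of removable rules that occur in pro arguments.

### 6.1 An Algorithm for Argument Revision

**Algorithm 1.** Test $V$, and keep all of it if it is successful. Otherwise execute the restoring phase from $R=\emptyset$.

Let $N$ be the sum of $1+|\mathcal B|$ over the nodes $\mathcal B$ of $\mathcal T(V)$. Let $h$ be the length of its longest line.

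**Theorem 3.** *Algorithm 1 computes a cut-and-restore revision of radius $j$ with at most*
$$1+(2\rho+2)\sum_{i=1}^j\binom ni$$
*warrant tests. Given $\mathcal T(V)$, it takes time polynomial in $n+N$ for fixed $j$, and time $O((\rho+1)(n+hN))$ for $j=1$.*

*Proof.* Since $\emptyset$ is successful, the output satisfies the four postulates of Theorem 2.

Let $R_k$ be the successful set held after pass $k$, with $R_0=\emptyset$. Suppose that pass $k\ge2$ adds $X$. Then $X\cap R_{k-1}=\emptyset$, so $X$ was tested and rejected in pass $k-1$. At that moment the current set $S$ satisfied $R_{k-2}\subseteq S\subseteq R_{k-1}$. Hence $S\cup X$ is unsuccessful and
$$R_{k-2}\subsetneq S\cup X\subsetneq R_k .$$
If passes $2,4,\dots,2r$ all add something, these inclusions form a chain witnessing $\rho\geq r$. So there are at most $2\rho+2$ passes, which gives the bound on tests. By Lemma 1, each test takes time $O(n+N)$ on the tree.

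For $j=1$, keep two counters at every node. One counts its rules outside $\mathcal A\cup R$, and the other counts its *live* children. A node is live if both counters are zero. By induction from the leaves, a node of $\mathcal T(R)$ is live iff it is marked $U$.

Inserting or withdrawing a rule changes the first counter at each node containing it. Each such change is propagated towards the root in time $O(h)$. A pass inserts and withdraws each rule at most once, so it takes time $O(n+hN)$. □

### 6.2 The Number of Warrant Tests

The criterion of DeLP is a separate module. Accordingly, a *test-based procedure* receives the program and $\mathcal A$, but learns about the criterion only through warrant tests. It may use randomness and unlimited computation. Algorithm 1 is test-based.

**Proposition 2.** *For deterministic test-based procedures, $n$ tests are sufficient, and in the worst case necessary, to achieve inclusion, success and core-retainment.*

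*Proof.* Make one pass of radius 1 from $\emptyset$. The set held when a rule is rejected is a witness for that rule.

Conversely, apply Lemma 3 to the clauses $(\{x\},\emptyset)$ for $x\in V$. For every $X\subseteq V$, some criterion makes the successful sets exactly the subsets of $X$. Success and core-retainment then force $R=X$. Distinguishing $2^n$ outputs takes $n$ binary answers. □

Relevance is more expensive. To prove this we hide a chain of successful sets. By Theorem 1, a bare chain of single-rule extensions is not realizable once it has two steps. We therefore let each member of the chain carry one arbitrary extra rule.

**Theorem 4.** *Let $j,L\ge1$ and $n\ge9jL$. There are a program and an argument of size polynomial in $n$, with $n$ removable rules, and a family of criteria with the following properties. Under each criterion, $\rho\le L$ and all lines of $\mathcal T(V)$ have length at most three. Any test-based procedure that returns a successful $j$-full set with probability at least $1/2$ under each criterion makes, in the worst case, more than*
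$$\frac{L}{8(j+1)}\binom{n-jL}{j}-1$$
*tests. For $j=1$, the same holds with relevance in place of fullness.*

*Proof.* *The instances.* Apply Lemma 3 to the set $K$ of all clauses $(\{x,y\},\emptyset)$ and $(\{x,y\},\{z\})$ with $x,y,z$ distinct.

Choose disjoint blocks $X_1,\dots,X_L\subseteq V$ of size $j$. Put $Y_t=X_1\cup\dots\cup X_t$ and $Y_0=\emptyset$. Give the elements of $X_t$ index $t$, and all other elements index $\infty$. For each pair $\{x,y\}$, let $t$ be the smaller of the two indices. If $t=\infty$, put $(\{x,y\},\emptyset)$ in $K'$. Otherwise put $(\{x,y\},\{z\})$ in $K'$ for every $z\in Y_t\setminus\{x,y\}$. We claim that
$$S\text{ is successful}\iff Y_t\subseteq S\text{ and }|S\setminus Y_t|\le1\text{ for some }0\le t\le L.\tag{1}$$
A set of this form satisfies $K'$, because each of its pairs meets $Y_t$. Conversely, let $S$ satisfy $K'$. If $|S|\le1$, take $t=0$. Otherwise take two elements of $S$ with the largest indices, and let $t$ be the smaller of their indices. The clauses force $t\le L$ and $Y_t\subseteq S$, and at most one element of $S$ has index above $t$.

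Define the *level* of a set $S$ as the least $t\ge0$ with $|S|\le jt+1$. By (1), a set of level $t$ is successful iff $t\le L$ and it contains $Y_t$.

In a chain as in Definition 3, the sets $S_i$ have size at least two, and their sizes differ by at least two. Successful sets of level $t$ have size $jt$ or $jt+1$. So the $S_i$ have distinct levels in $\{1,\dots,L\}$, and $\rho\le L$.

*Every correct output contains $Y_L$.* Let $R$ be successful, and let $t$ be largest with $Y_t\subseteq R$. Then $|R\setminus Y_t|\le1$. Suppose that $t<L$. The set $R\cup X_{t+1}$ is a successful proper superset of $R$, so $R$ is not $j$-full.

If $j=1$, write $X_{t+1}=\{x\}$, so that $x\notin R$. Any successful $S\supseteq R$ that omits $x$ satisfies $|S\setminus Y_t|\le1$. Hence $S\cup\{x\}$ is successful, and relevance fails too.

A correct output thus has size $jL$ or $jL+1$. Let the procedure pad its output to size $jL+1$ and test it. It now suffices to bound the probability of obtaining a positive test of level $L$ within $q$ tests.

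*The probability bound.* Choose the blocks uniformly at random. Whenever a test of level $t$ is positive, reveal $X_1,\dots,X_t$ for free. Let $p(t,q)$ be the largest probability with which a deterministic procedure that knows $X_1,\dots,X_t$ obtains a positive test of level $L$ within $q$ tests, the remaining blocks being uniform. Set $p(L,q)=1$ and $M=\binom{n-jL}{j}/(j+1)$. We prove by downward induction on $t$ that
$$p(t,q)\le4^{t-L}(1+4/M)^q.\tag{2}$$

This is clear for $t=L$. Let $t<L$, $m=n-jt$ and $1\le d\le L-t$. A fixed set of level $t+d$ that contains $Y_t$ has at most $jd+1$ other elements. It is successful only if these include the uniformly random $jd$-element set $Y_{t+d}\setminus Y_t$. For $i<jd$,
$$\binom m{i+1}\Big/\binom mi=\frac{m-i}{i+1}\ge\frac{n-jL}{jL}\ge8 .$$
The set is therefore successful with probability at most
$$\frac{jd+1}{\binom m{jd}}\le\frac{(j+1)\,2^{d-1}}{8^{d-1}\binom mj}\le\frac{4^{1-d}}M .$$

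Tests of level at most $t$, or above $L$, have predetermined answers. So until the first positive test above level $t$, the procedure follows a fixed sequence $Q_1,Q_2,\dots$ of tests. Suppose that $Q_i$ has level $t+d$ with $1\le d\le L-t$. Consider the event that $Q_i$ is this first positive test and that level $L$ is reached.

Whether $Q_i$ is positive depends only on $X_1,\dots,X_{t+d}$. Given these blocks, the later ones are uniform, and the continuation after $Q_i$ is a fixed procedure with $q-i$ tests. Ignoring the requirement that the earlier tests were negative only enlarges the event. Its probability is thus at most
$$\frac{4^{1-d}}M\,p(t+d,q-i)\le4^{t-L}\,\frac4M\,(1+4/M)^{q-i}.$$
Summing over $1\le i\le q$ gives (2).

If $q\le LM/8$, then $p(0,q)\le(\sqrt e/4)^L<1/2$. By averaging over random choices, the same bound holds for randomized procedures. Hence $q>LM/8$, where $q$ includes the one test we added. □

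**Corollary 1.** *Fix $j\geq1$. For large $n$ and integers $1\le r\le n/2$, success and $j$-fullness on instances with $\rho\le r$ cost $\Theta(rn^j)$ tests, for both deterministic and randomized test-based procedures. Success and relevance cost $\Theta(rn)$ tests. With no bound on $\rho$, the costs are $\Theta(n^{j+1})$ and $\Theta(n^2)$.*

*Proof.* Combine Theorem 3 with Theorem 4 for $L=\min(r,\lfloor n/(9j)\rfloor)$. □

### 6.3 Limits of Minimal Change

The radius cannot be made unbounded at polynomial cost.

**Proposition 3.**

1. *A test-based procedure that finds a maximal successful set with probability at least $1/2$ needs $2^{n-O(\log n)}$ tests in the worst case, even when $\rho\le1$.*
2. *Given $\mathcal T(V)$, finding a maximal successful set is NP-hard. So is minimizing the number of deleted rules within a factor $n^{1-\varepsilon}$, for any fixed $0<\varepsilon\leq1$.*

*Both statements hold for trees whose lines have length at most three.*

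*Proof.* 1. Use the instances (1) with a single random block $X_1$ of size $k=\lfloor n/2\rfloor$. The maximal sets are the sets $X_1\cup\{x\}$ with $x\notin X_1$. Sets of size at most one are always successful. Any other fixed set is successful with probability at most $(k+1)/\binom nk$. Count the output as a test. By the union bound, at least $\binom nk/(2k+2)$ tests are needed.

2. Not-all-equal 3-satisfiability is NP-complete (Schaefer 1978). Hence satisfiability is NP-hard for CNF formulas $\Phi$ whose models are closed under complementing all variables. Let $\Phi$ have $v\ge2$ variables. Let $V$ consist of its $2v$ literals and any number of padding elements.

Take the clause $(\{u,\bar u\},\emptyset)$ for each variable $u$. Take also $(\{x,y\},H)$ for every pair $\{x,y\}\subseteq V$ and every $H$ disjoint from it that is a clause of $\Phi$ or has the form $\{u,\bar u\}$. By Lemma 3, we obtain a tree of polynomial size in which $S$ is successful iff $|S|\le1$ or the literals in $S$ form a model of $\Phi$.

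If $\Phi$ is satisfiable, every literal belongs to a model, so every maximal set has at least two elements. Otherwise every maximal set is a singleton. The least number of deletions is $v$ in the first case and $n-1$ in the second. Padding to $n=\lceil(2v)^{1/\varepsilon}\rceil$ gives $vn^{1-\varepsilon}\le n/2<n-1$, so the approximation separates the cases. □

One might hope that an operator with full access to the criterion, and bound only by the three original postulates, could avoid deciding warrant. Those postulates do not include vacuity, so the question is not immediate. The next theorem answers it.

**Theorem 5.** *Let criteria be given in the input as Boolean circuits. From a program $\mathcal P$, a criterion and an argument $\mathcal A$ of $\mathcal P$, one can construct in polynomial time an instance with the following property. Every operator satisfying inclusion, success and core-retainment deletes nothing from that instance iff $\mathcal A$ is warranted from $\mathcal P$. Consequently, for fixed $j$, Algorithm 1 runs in polynomial time with any such operator as an oracle.*

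*Proof.* Let $\mathcal P=(\Pi,\Delta)$. The conclusion of an empty argument disagrees with the conclusion of no argument. So if $\mathcal A=\emptyset$, it is warranted, and any instance with no removable rules will do. Assume that $\mathcal A\ne\emptyset$.

*Construction.* For each sign $\circ\in\{+,-\}$, introduce a set $G^\circ$ of three presumptions, a presumption $r^\circ$ for each $r\in\Delta$, and an atom $\ell^\circ$ for each literal $\ell$ over the atoms of $\mathcal P$. For $\mathcal C\subseteq\Delta$ write $\mathcal C^\circ=G^\circ\cup\{r^\circ:r\in\mathcal C\}$. Put
$$\widehat{\mathcal A}=G^+\cup\{r^-:r\in\Delta\},\qquad\widehat{\mathcal B}=G^-\cup\{r^+:r\in\Delta\}.$$
With fresh atoms $a,b,e,f$, the strict part $\widehat\Pi$ consists of the following.

- The fact $f$ and the rules $a\leftarrow\widehat{\mathcal A}$, $\ b\leftarrow\widehat{\mathcal B}$ and $e\leftarrow\mathcal A^+$.
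- For each sign and each fact or rule $r$ of $\mathcal P$, with head $\ell_0$ and body $\ell_1,\dots,\ell_k$, the rule $\ell_0^\circ\leftarrow\ell_1^\circ,\dots,\ell_k^\circ,G^\circ$. If $r\in\Delta$, then $r^\circ$ is added to the body.
- *Constraints* with head ${\sim}f$. Their bodies are $\{a,b\}$, $\{b,e\}$, each $\{\ell^\circ,({\sim}\ell)^\circ\}$, and each $\{\ell^+,m^-\}$ such that $\ell,m$ disagree in $\mathcal P$.

We revise $(\widehat\Pi,\widehat{\mathcal B})$ by $\langle\widehat{\mathcal A},a\rangle$.

Apart from single presumptions and $\langle\emptyset,f\rangle$, the arguments are $\langle\widehat{\mathcal A},a\rangle$, $\langle\widehat{\mathcal B},b\rangle$, $\mathcal E=\langle\mathcal A^+,e\rangle$, and the *copies* $\langle\mathcal C^\circ,\ell^\circ\rangle$ of the arguments $\langle\mathcal C,\ell\rangle$ of $\mathcal P$. Compare copies as their originals are compared, and order $\mathcal E\succ\widehat{\mathcal B}\succ\widehat{\mathcal A}$.

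Every strict rule other than a constraint needs at least three presumptions to fire. Hence two conclusions disagree iff they form the body of a constraint.

*The top of the tree.* The only copies contained in $\widehat{\mathcal A}$ or $\widehat{\mathcal B}$ are copies of empty arguments, which conflict with no argument. So the only defeater of $\widehat{\mathcal A}$ is $\widehat{\mathcal B}$, and the only defeater of $\widehat{\mathcal B}$ is $\mathcal E$. Both defeats are proper, and $[\widehat{\mathcal A},\widehat{\mathcal B},\mathcal E]$ is acceptable. None of these three arguments defeats $\mathcal E$ or a copy. Thus only copies occur below $\mathcal E$.

*The subtree at $\mathcal E$.* A con argument cannot be a positive copy, since $\widehat{\mathcal B}\cup G^+$ yields both $b$ and $e$. Suppose that a pro argument were a negative copy. It would defeat a negative copy, necessarily at a complementary literal. Then $\Pi\cup\Delta$ would be contradictory, and so would $\widehat\Pi\cup\widehat{\mathcal A}\cup G^-$, against (i). So pro copies are positive and con copies are negative.

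Defeats between copies of opposite sign, and their kinds, are those of the originals. Here $\mathcal E$ behaves as the positive copy of $\mathcal A$. The three acceptability conditions also correspond.

- For (i), the pro side lacks $G^-$. It derives $f$, $a$, $e$ and the positive copies of what the original pro side derives. The con side lacks $G^+$. It derives $f$, $b$ and the negative copies of what the original con side derives.
- For (ii), in either version, inclusions between copies of one sign match those of the originals. No copy of a nonempty argument lies in $\widehat{\mathcal A}$, in $\widehat{\mathcal B}$, or in a copy of the other sign. In $\mathcal P$, condition (i) already prevents an argument from lying in an earlier argument of the opposite side, because it conflicts with its parent on that side.
- For (iii), the two added defeats are proper and impose no restriction.

The subtree at $\mathcal E$ is therefore isomorphic to the tree of $\mathcal A$ in $\mathcal P$.

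*Conclusion.* The set $V=\widehat{\mathcal B}$ is successful iff $\mathcal A$ is warranted from $\mathcal P$. Every proper subset of $V$ is successful, since it leaves the root without defeaters. If $\mathcal A$ is warranted, core-retainment therefore forbids every deletion. If it is not, success requires one. Each test of Algorithm 1 can be answered by one such call to the operator. □

## 7. Related Work

The revision problem, attacking lines and the deactivation of con arguments by incisions are due to MRFGS and the earlier ATC work on which they build. Moguillansky, Wassermann and Falappa (2012) prove a representation theorem for ATC over propositional bases, using global incisions and core-retainment. Example 1 does not concern that construction. Theorem 2 treats DeLP and stronger postulates of minimal change.

Krümpelmann and Kern-Isberner (2012) adapt base change postulates to answer set programs, and Garcia et al. (2019) study base revision for the same formalism. Brewka, Thimm and Ulbricht (2019) relate maximal consistent subsets to hitting sets in nonmonotonic logics. The goal in those works is consistency, whereas ours is the warrant of a given argument.

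The restoring phase is a local search, and that idea is not new. In particular, $j$-fullness is the dual of $j$-minimality in delta debugging, where $1$-minimality is reached with quadratically many tests (Zeller and Hildebrandt 2002). Hiding a random path is a standard method for lower bounds on local search (Aldous 1983; Aaronson 2006). What we add is the dependence on $\rho$ and the matching lower bound for every fixed radius. That bound holds within the restriction identified in Theorem 1, and it extends to relevance.

Theorem 1 is in the spirit of the realizability results of Dunne et al. (2015), which concern extensions of abstract frameworks. Enforcement in abstract frameworks is studied by Baumann and Brewka (2010) and by Wallner, Niskanen and Järvisalo (2017). Alfano et al. (2021) recompute warrant in DeLP after a given update. Here the update itself has to be found.

## 8. Conclusions

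For finite ground programs with a criterion unaffected by deletions, argument revision can guarantee success, vacuity and fullness in time polynomial in the program and the dialectical tree. For test-based procedures, core-retainment is achieved with $n$ tests, relevance costs $\Theta(n^2)$, $j$-fullness costs $\Theta(n^{j+1})$ for fixed $j$, and maximality costs exponentially many.

The lower bounds use the freedom to choose the comparison criterion. We have not determined whether a particular criterion, such as generalized specificity, admits cheaper revision.
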